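\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\D}{{\mathcal D}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\G}{{\mathbf G}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{A Primal-Dual Greedy Algorithm and Optimal Rates for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We introduce a greedy algorithm for minimizing a convex function with smoothness of power $q$ on a Banach space. It retains the known rate $m^{1-q}$ and improves on it according to the entropy of the dictionary. Together with an estimate for the Chebyshev greedy algorithm and matching lower bounds, this determines the optimal exponent of greedy convex optimization in $L_p$, $1<p<\infty$, and more generally in UMD spaces.

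\medskip
\noindent{\bf Key Words:} Greedy Algorithms, Convex Optimization, Entropy Numbers, UMD Spaces, Optimal Rates.
\end{abstract}
\maketitle

\section{Introduction}

Let $E$ be a convex function on a real Banach space $X$, and let $\D$ be a dictionary, that is, a subset of the unit ball of $X$ with dense span. Sparse convex optimization seeks approximate solutions of
\begin{equation}\label{problem}
\inf_{x\in X}E(x)
\end{equation}
that are linear combinations of few elements of $\D$. A greedy algorithm builds such a combination $x_m$ in $m$ steps. At each step it evaluates a derivative of $E$ and selects an element of $\D$ on which a certain linear functional is largest. The question is how fast $E(x_m)-E(\bar x)$ can decay when a solution $\bar x$ of \eqref{problem} lies in a multiple of $A_1(\D)$, the closed absolutely convex hull of $\D$.

If $E$ has smoothness of power $q\in(1,2]$, the Weak Chebyshev Greedy Algorithm, {\bf WCGA(co)}, has the rate ${\mathcal O}(m^{1-q})$, see \cite{T}. Gao and Petrova \cite{GP} obtained this rate with only one line search per step, by their Rescaled Pure Greedy Algorithm, {\bf RPGA(co)}. A unified analysis of related methods is given in \cite{DT}. In Euclidean spaces, Zhao \cite{Z1,Z2} recently reached ${\mathcal O}(m^{-q/2})$ with $m$ linear optimizations over a bounded convex set.

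These bounds treat all dictionaries alike. For many dictionaries, such as those of shallow neural networks, the entropy numbers of $A_1(\D)$ are ${\mathcal O}(n^{-r})$ with $r>1/2$. In a Hilbert space the orthogonal greedy algorithm then approximates a given target at the rate $m^{-r}$, see \cite{SX,LS}, and \cite{XX} for an extension to convex energies. In Banach spaces the estimate of Li \cite{L} loses a power of $m$. For approximation of a given target in $L_p$, $p>2$, Li and Zhang \cite{LZ} reduced the loss to a logarithm. Their bound for general objective functions \cite[Theorem 3.6]{LZ}, which concerns $q=2$, still loses the factor $m^{1-2/p}$.

In this paper, we introduce the Primal-Dual Greedy Algorithm, {\bf PDGA(co)}, and estimate its error under the hypotheses of \cite{GP}. It always has the rate ${\mathcal O}(m^{1-q})$. Suppose now that $X$ is a UMD space of cotype $\kappa$, for example $L_p$ with $1<p<\infty$ and $\kappa=\max\{p,2\}$. For entropy of order $n^{-r}$ we obtain the rate ${\mathcal O}(m^{-\gamma})$, where
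\begin{equation}\label{gamma}
\gamma:=\begin{cases}
qr,& 0<r\le 1-\frac1q+\frac1\kappa,\\
q-1+\frac q\kappa,& 1-\frac1q+\frac1\kappa\le r\le1,\\
qr-1+\frac q\kappa,& r\ge1.
\end{cases}
\end{equation}
The new algorithm gives this rate for $r<1$, without knowledge of $r$, and the {\bf WCGA(co)} gives it for $r\ge1$. We have $\gamma>q-1$ whenever $r>1-1/q$. For example, if $X=L_4$, $q=2$ and $r=3/4$, the estimates of \cite{GP,DT,LZ} give $m^{-1}$, while ours gives $m^{-3/2}$. We also prove that no deterministic greedy method has a better exponent. In particular, the plateau in the middle line of \eqref{gamma} is a feature of the problem, and it is present already in Hilbert space when $q<2$.

Like a step of the {\bf RPGA(co)}, a step of the {\bf PDGA(co)} uses one derivative, one greedy selection and at most one line search. It also compares a few values of $E$ and solves auxiliary convex problems that call neither $E$ nor $\D$. These problems are explicit in Hilbert space. In other spaces they involve a function defined by a variational formula, and we make no claim about their arithmetic cost.

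Section \ref{prelim} collects the assumptions and tools. Section \ref{main} contains the algorithm and the main theorem, Section \ref{cheb} treats the {\bf WCGA(co)}, and Section \ref{lower} proves the lower bounds.

\section{Preliminaries}\label{prelim}

We write $\lan F,x\ran$ for the value of $F\in X^*$ at $x\in X$, and $V^\perp\subset X^*$ for the annihilator of a subspace $V$. Let $\|x\|_1:=\inf\{a>0:x\in aA_1(\D)\}$. Fix a weakness parameter $\ell\in(0,1]$. We call $\varphi\in\D$ {\it greedy for} $F$ if $|\lan F,\varphi\ran|\ge\ell\sup_{\varphi'\in\D}|\lan F,\varphi'\ran|$. In that case, whenever $\|x\|_1<\infty$,
\begin{equation}\label{greedy}
|\lan F,x\ran|\le\ell^{-1}\|x\|_1|\lan F,\varphi\ran|.
\end{equation}

Our assumptions on the convex function $E:X\to{\mathbb R}$ are those of \cite{GP}.
\begin{itemize}
\item {\bf Condition 0:} The set $\Omega:=\{x:E(x)\le E(0)\}$ lies in a ball $\{\|x\|\le R\}$. At every $x\in\Omega$ the Fr\'echet derivative exists and $\|E'(x)\|\le M_0$.
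\item {\bf Uniform Smoothness (US):} For some $\alpha,M>0$ and $q\in(1,2]$,
$$
E(x+h)\le E(x)+\lan E'(x),h\ran+\alpha\|h\|^q,\qquad x\in\Omega,\quad\|h\|\le M.
$$
\end{itemize}
We call $E$ {\it globally smooth} if it is differentiable everywhere and the last inequality holds for all $x,h\in X$. Throughout, $\bar x$ is a minimizer with $\|\bar x\|_1<\infty$, which the estimates of \cite{GP} also require. We set
$$
e(x):=\alpha^{-1}(E(x)-E(\bar x)),\qquad s:=\frac q{q-1},
$$
and exclude the trivial case $e(0)=0$. Adding the {\bf US} inequalities for $h$ and $-h$ and using $e\ge0$, we get
\begin{equation}\label{self}
e(x+h)\le2e(x)+2\|h\|^q,\qquad x\in\Omega,\quad\|h\|\le M.
\end{equation}

The result we improve is the following. It is stated in \cite{GP} with $\|\cdot\|_1$ defined through series, but its proof uses only \eqref{greedy} and $\|\varphi\|\le1$.

\begin{theorem}[{\cite[Theorems 3.1 and 4.1]{GP}}]\label{GPthm}
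Under these assumptions, $k\ge2$ steps of the weak version {\bf WRPGA(co)} of the {\bf RPGA(co)}, with weakness $\ell$ and a fixed parameter $\mu>\max\{1,\alpha^{-1}M_0M^{1-q}\}$, give a $k$-term point with error at most $C(q,\mu)\,\alpha\ell^{-q}\|\bar x\|_1^qk^{1-q}$.
\end{theorem}

We call $X$ {\it $\kappa$-convex}, $2\le\kappa<\infty$, if there are a constant $K$ and a continuous convex function $\psi$ on $X$ such that
\begin{equation}\label{psi}
0\le\psi(y)\le K\|y\|^\kappa,\qquad\psi(y)+\psi(z)-2\psi\Big(\frac{y+z}2\Big)\ge\|y-z\|^\kappa.
\end{equation}
By Pisier's renorming theorem, every superreflexive space is $\kappa$-convex for some $\kappa$, and every UMD space of cotype $\kappa$ is $\kappa$-convex. A $\kappa$-convex space is reflexive, and its dual has type $\kappa/(\kappa-1)$. See \cite{P} for these facts.

The assumptions on $E$ already force $X$ to be superreflexive. Indeed, if $x,x'\in\Omega$ and $\|h\|=\|x-x'\|\le M/2$, then convexity and {\bf US} at $x$ give
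$$
\lan E'(x'),h\ran\le E(x'+h)-E(x')\le\lan E'(x),h\ran+\alpha(2\|h\|)^q.
$$
Thus $E'$ is uniformly continuous on $\Omega$. Compose $e$ with a smooth function that equals $1$ at $0$ and vanishes on $[e(0)/2,\infty)$. The result is a nonzero function with bounded support and uniformly continuous derivative, and only superreflexive spaces carry such functions \cite[Section V.3]{DGZ}. We may therefore fix $\kappa$, $K$ and $\psi$ as in \eqref{psi}.

Next, we measure the size of the dictionary. For $S\subset X$, let $\varepsilon_n(S)$ be the infimum of those $\varepsilon$ for which $2^n$ balls of radius $\varepsilon$ cover $S$. Put
$$
\omega_n:=\sup_{\varphi_1,\dots,\varphi_n\in\D}\varepsilon_n\big(A_1(\{\varphi_1,\dots,\varphi_n\})\big),\qquad\bar\omega_n:=\frac1n\sum_{i=1}^n\omega_i.
$$
Then $\omega_n\le\varepsilon_n(A_1(\D))$, but $\omega_n$ decays even when $\D$ is not compact. Indeed, by Carl's inequality \cite{C}, if $S$ consists of $N$ vectors in the unit ball of a space of type $t\in(1,2]$, then
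\begin{equation}\label{carl}
\varepsilon_n(A_1(S))\le C\big(n^{-1}\log(1+N/n)\big)^{1-1/t},\qquad n\le N.
\end{equation}
In such a space every dictionary has $\omega_n\le Cn^{1/t-1}$.

For a finite sequence $\G=(G_1,\dots,G_k)$ in $X^*$, let $\Rad(\G)$ be the average of $\|\pm G_1\pm\dots\pm G_k\|$ over all choices of signs. The next lemma is a variant of the volume argument of \cite{LS}, with this average in place of the Banach--Mazur distance.

\begin{lemma}\label{volume}
Let $\varphi_1,\dots,\varphi_n\in\D$ and $G_1,\dots,G_n\in X^*$ satisfy $\lan G_i,\varphi_j\ran=0$ for $j<i$. Then
$$
\min_i|\lan G_i,\varphi_i\ran|\le35\,\omega_n\Rad(G_1,\dots,G_n).
$$
\end{lemma}

\begin{proof}
We may assume that the left side is positive. Then $Tx:=(\lan G_i,x\ran)_{i}$ maps $X$ onto ${\mathbb R}^n$. The closure $U$ of the image of the unit ball is a symmetric convex body with polar $U^\circ=\{a:\|\sum a_iG_i\|\le1\}$. Let $\varrho:=\Rad(G_1,\dots,G_n)$. By the contraction principle, the mean of $\|\sum a_iG_i\|$ over $a\in[-1,1]^n$ is at most $\varrho$. Hence $2\varrho U^\circ$ contains at least half of this cube, and $\vol U^\circ\ge\varrho^{-n}/2$. The Blaschke--Santal\'o inequality gives $\vol U\cdot\vol U^\circ\le(2\pi{\rm e}/n)^n$, so $\vol U\le(35\varrho/n)^n$.

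The set $TA_1(\{\varphi_1,\dots,\varphi_n\})$ has volume $\frac{2^n}{n!}\prod_i|\lan G_i,\varphi_i\ran|$. For every $\varepsilon>\omega_n$ it is covered by $2^n$ translates of $\varepsilon U$. Comparing volumes and using $n!\le n^n$ proves the lemma.
\end{proof}

To use Lemma \ref{volume}, an algorithm has to keep $\Rad(\G)$ small while $\G$ is produced one term at a time. We achieve this with a function of Burkholder type \cite{B}. The idea of building algorithms from such functions is due to Foster, Rakhlin and Sridharan \cite{FRS}, in online learning.

Let $\Rad_n(\G)$ be the maximum of $\Rad$ over the subsequences of $\G$ with at most $n$ terms. Let $\beta_n$ be the least constant such that
\begin{equation}\label{beta}
\Ex\Rad_n(\xi_1,\dots,\xi_k)^s\le\beta_n^s\,\Ex\|\xi_1+\dots+\xi_k\|^s
\end{equation}
for all finitely valued martingale difference sequences in $X^*$, of any length $k$, with $\Ex\xi_1=0$. The numbers $\beta_n\ge1$ are nondecreasing, and they are finite by Doob's inequality. Recall that $X$ is a UMD space if martingale differences are unconditional in $L_s(X)$. This property does not depend on $s\in(1,\infty)$, passes to $X^*$, and holds for the Lebesgue, Sobolev and Schatten spaces with $1<p<\infty$, see \cite{P}. Since $\Rad_n\le\Rad$, we have $\sup_n\beta_n<\infty$ in every UMD space.

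Fix $n$ and set $\N(\G):=\Rad_n(\G)/\beta_n$ and $b:=(4s)^s$. A {\it potential of order $n$} is a real function $B(F;\G)$ of $F\in X^*$ and of a finite sequence $\G$ in $X^*$, with the following properties.
\begin{itemize}
\item[(B1)] $B(F;\emptyset)\ge0$ and $B(F;\G)\le b\|F\|^s-\N(\G)^s$.
\item[(B2)] $B(\cdot\,;\G)$ is convex and continuous, and $B(F;\G)/\|F\|\to\infty$ as $\|F\|\to\infty$.
\item[(B3)] The function $G\mapsto B(F;\G,G)$ is even, concave, upper semicontinuous, and at most $B(F;\G)$.
\item[(B4)] $B(F;\G)\le\Ex B(F+\xi;\G,\xi)$ for every finitely valued $\xi$ with $\Ex\xi=0$.
\end{itemize}

\begin{lemma}\label{exists}
Potentials of every order exist.
\end{lemma}

\begin{proof}
Define
$$
B(F;\G):=\inf\Ex\big[\,b\|F+\xi_1+\dots+\xi_k\|^s-\N(\G,\xi_1,\dots,\xi_k)^s\big],
$$
where the infimum is over all $k\ge0$ and all sequences as in \eqref{beta}. The choice $k=0$ gives the upper bound in (B1). For $Z:=F+\sum\xi_i$ we have $\|F\|^s\le\Ex\|Z\|^s$, so \eqref{beta} gives $\Ex\N(\xi_1,\dots,\xi_k)^s\le2^s\Ex\|Z\|^s$. Since $\N$ is subadditive under concatenation,
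$$
B(F;\G)\ge(b-4^s)\|F\|^s-2^s\N(\G)^s.
$$
This proves finiteness, the rest of (B1), and the growth condition in (B2).

The function $\N$ is even, convex and continuous in each entry, and it does not decrease when an entry is inserted. This gives (B3). For (B4), take $\xi$ as the first difference and, for each of its values, continue with a sequence that is nearly optimal for $B(F+\xi;\G,\xi)$. The lengths can be made equal by adding zeros, which do not change $\N$. Finally, (B3) and (B4) give $B(F;\G)\le\Ex B(F+\xi;\G)$. Hence $B(\cdot\,;\G)$ is convex, and it is continuous because it is locally bounded.
\end{proof}

We use the following saddle point theorem \cite[Chapter VI, Section 2]{ET}. Let $\Lambda(u,v)$ be a real function on a product of nonempty closed convex subsets of reflexive spaces, convex and lower semicontinuous in $u$, concave and upper semicontinuous in $v$. Suppose that $\Lambda(\cdot,v_0)$ and $-\Lambda(u_0,\cdot)$ tend to $+\infty$ at infinity for some $u_0,v_0$, a requirement that is void for a bounded set. Then $\Lambda$ has a saddle point.

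The key fact is that, when a new constraint $\lan F,\varphi\ran=0$ is imposed, one can extend $\G$ in the way Lemma \ref{volume} requires without lowering the minimum of the potential.

\begin{lemma}\label{update}
Let $B$ be a potential, let $w,\varphi\in X$, and put $J(F;\cdot):=B(F;\cdot)-\lan F,w\ran$. Let $V$ be a subspace of $X$ and $\K$ a closed affine subspace of $V^\perp$. Suppose that $F_*$ minimizes $J(\cdot\,;\G)$ on $\K$ and that $\K':=\{F\in\K:\lan F,\varphi\ran=0\}$ is nonempty. Then there is $G\in V^\perp$ such that $\lan G,\varphi\ran=\lan F_*,\varphi\ran$ and
$$
J(F;\G,G)\ge J(F_*;\G),\qquad F\in\K'.
$$
\end{lemma}

\begin{proof}
Let $F_*+H\in\K$ and $t>0$. Apply (B4) at $F_*+tH$, with $\xi$ equal to $H$ with probability $t/(1+t)$ and to $-tH$ otherwise. Using also the minimality of $F_*$ and (B3), we get
\begin{align*}
J(F_*;\G)&\le J(F_*+tH;\G)\\
&\le\frac t{1+t}J(F_*+(1+t)H;\G,H)+\frac1{1+t}J(F_*;\G).
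\end{align*}
Thus $J(F_*;\G)\le J(F_*+(1+t)H;\G,H)$. Letting $t\to0$ and using evenness gives
\begin{equation}\label{jump}
J(F_*;\G)\le J(F;\G,F_*-F),\qquad F\in\K.
\end{equation}
Let $\K'':=\{G\in V^\perp:\lan G,\varphi\ran=\lan F_*,\varphi\ran\}$. By (B1)--(B3) and the bound $\N(\G,G)\ge\|G\|/\beta_n$, the function $J(F;\G,G)$ has a saddle point $(\tilde F,G)$ on $\K'\times\K''$. Since $F_*-\tilde F\in\K''$, every $F\in\K'$ satisfies
$$
J(F;\G,G)\ge J(\tilde F;\G,G)\ge J(\tilde F;\G,F_*-\tilde F),
$$
and \eqref{jump} finishes the proof.
\end{proof}

\section{The Primal-Dual Greedy Algorithm for Convex Optimization}\label{main}

The algorithm is made of blocks. A block of length $n$ improves a given point $x\in\Omega$ by adding $n$ dictionary elements. It uses a potential $B$ of order $n$ and the numbers
$$
c_0:=q^{-1}(sb)^{1-q},\quad\theta:=\frac{c_0}{16},\quad\lambda_n:=\theta^{1-q}R^{q-\kappa}n^{1-q-q/\kappa},\quad a_k:=\theta n+k.
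$$

\noindent{\bf Block$(x,n)$}:
\begin{itemize}
\item {\bf Step $0$}: Set $u_0:=x$, $y_0:=w_0:=0$, $L_0:=0$, $V_0:=\{0\}$, $\G_0:=\emptyset$.
\item {\bf Step $k$}, $1\le k\le n$:
\begin{itemize}
\item[(a)] Let $z_k:=(a_{k-1}u_{k-1}+y_{k-1})/a_k$. If $z_k\notin\Omega$, quit and return $x$. Otherwise let $g_k:=\alpha^{-1}E'(z_k)$.
\item[(b)] Let $(y_k,F_k)$ be a saddle point of
$$
\lambda_n\psi(y)+\lan L_{k-1}+g_k/n,y\ran+\lan F,w_{k-1}+y/n\ran-B(F;\G_{k-1}),
$$
minimized over $\|y\|\le R$ and maximized over $F\in V_{k-1}^\perp$. Set
\begin{gather*}
L_k:=L_{k-1}+(g_k+F_k)/n,\qquad w_k:=w_{k-1}+y_k/n,\\
u_k:=(a_{k-1}u_{k-1}+y_k)/a_k.
\end{gather*}
\item[(c)] Choose $\varphi_k\in\D$ greedy for $F_k$, and let $V_k:=V_{k-1}+\spn\{\varphi_k\}$.
\item[(d)] Set $\G_k:=(\G_{k-1},G_k)$, where $G_k$ is given by Lemma \ref{update} with $V=V_{k-1}$, $\K=V^\perp$, $\G=\G_{k-1}$, $w=w_k$, $\varphi=\varphi_k$, $F_*=F_k$.
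\end{itemize}
\item {\bf Output}: Let $v$ be a best approximation to $w_n$ from $V_n$, and let $x^+:=(\theta x+v)/(1+\theta)$. Return whichever of $x$, $x^+$ has the smaller value of $E$.
\end{itemize}
The saddle point in (b) exists by (B2). By its definition, $y_k$ minimizes $\lambda_n\psi+L_k$ on the ball $\|y\|\le R$, and $F_k$ minimizes $B(F;\G_{k-1})-\lan F,w_k\ran$ on $V_{k-1}^\perp$. In particular, Lemma \ref{update} applies in (d).

\medskip
\noindent{\bf PDGA(co)$(\ell,\D)$}:
\begin{itemize}
\item {\bf Stage $0$}: Set $x^{(0)}:=0$ and initialize a run of the {\bf WRPGA(co)}.
\item {\bf Stage $j\ge1$}: Advance that run by $2^j$ steps. Let $x$ be the better of its current point and $x^{(j-1)}$, and let $x^{(j)}$ be the output of {\bf Block}$(x,2^j)$.
\end{itemize}
Stage $j$ counts as $2^{j+1}$ steps. We denote by $x_m$ the output of the last stage completed within $m$ steps. It is a combination of at most $m$ elements of $\D$.

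The algorithm uses neither $\|\bar x\|_1$ nor the numbers $\omega_n$. The points $z_k,y_k,u_k$ follow the accelerated scheme of Nemirovskii and Nesterov \cite{NN}. They need not be sparse, and the multiplier $F_k$ pulls them toward the selected span. This separation of the derivative from the linear optimization appears in \cite{AN,Z1}, and restarts are used in \cite{Z2}. The new ingredient is the choice of $F_k$ by a potential that is updated through Lemma \ref{update}. We now state our main result.

\begin{theorem}\label{mainthm}
Let the convex function $E$ satisfy {\bf Condition 0} and the {\bf US} condition, and let $\|\bar x\|_1<\infty$. Then the {\bf PDGA(co)} has error ${\mathcal O}(m^{1-q})$, and for all sufficiently large $m$
\begin{equation}\label{mainbound}
E(x_m)-E(\bar x)\le C\alpha\Big[\big(\ell^{-1}\|\bar x\|_1\beta_m\bar\omega_m\big)^q+R^qm^{1-q-q/\kappa}\Big],
\end{equation}
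with $C=C(q,K)$. If $E$ is globally smooth and the test in {\rm(a)} is omitted, then \eqref{mainbound} holds for all $m\ge1$.

In particular, if $X$ is a UMD space of cotype $\kappa$ and $\omega_n={\mathcal O}(n^{-r})$ with $0<r<1$, then
$$
E(x_m)-E(\bar x)={\mathcal O}\big(m^{-\min\{qr,\;q-1+q/\kappa\}}\big).
$$
\end{theorem}

\begin{proof}
Put $A:=\ell^{-1}\|\bar x\|_1$ and
$$
\zeta_n:=\theta^{-1}\big[(K+1)\lambda_nR^\kappa+(35A\beta_n\bar\omega_n)^q\big].
$$
We first consider one block and write $\lambda:=\lambda_n$. We claim that if Steps $1,\dots,k$ have been completed and $2R/(\theta n)\le M$, then
\begin{equation}\label{block}
\frac{a_k}n\,e(u_k)+c_0\dist(w_k,V_k)^q\le\theta\,(e(x)+\zeta_n).
\end{equation}

Consider the two minima
$$
P_i:=\min_{\|y\|\le R}\{\lambda\psi(y)+\lan L_i,y\ran\},\qquad Q_i:=\min_{F\in V_i^\perp}\{B(F;\G_i)-\lan F,w_i\ran\}.
$$
We have $P_0=Q_0=0$. The minimum $P_{i-1}$ is attained at $y_{i-1}$. Comparing it with the value at $(y_{i-1}+y_i)/2$ and using \eqref{psi}, we find
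$$
P_i\ge P_{i-1}+\lambda\|y_i-y_{i-1}\|^\kappa+\tfrac1n\lan g_i+F_i,y_i\ran.
$$
Lemma \ref{update} gives
$$
Q_i\ge B(F_i;\G_{i-1})-\lan F_i,w_i\ran\ge Q_{i-1}-\tfrac1n\lan F_i,y_i\ran.
$$
The terms $\lan F_i,y_i\ran$ cancel in the sum. With $\Sigma:=\sum_{i\le k}\|y_i-y_{i-1}\|^\kappa$ we obtain
\begin{equation}\label{below}
P_k+Q_k\ge\lambda\Sigma+\frac1n\sum_{i\le k}\lan g_i,y_i\ran.
\end{equation}

Next, we bound $P_k$ and $Q_k$ from above. The choice $y=\bar x$ gives
\begin{equation}\label{Pabove}
P_k\le K\lambda R^\kappa+\frac1n\sum_{i\le k}\lan g_i+F_i,\bar x\ran.
\end{equation}
Recall that $\dist(w_k,V_k)$ is the maximum of $\lan F,w_k\ran$ over the unit ball of $V_k^\perp$, and note that $\max_{t\ge0}(td-bt^s)=c_0d^q$ for $d\ge0$. Hence (B1) gives
\begin{equation}\label{Qabove}
Q_k\le-c_0\dist(w_k,V_k)^q-\N(\G_k)^s.
\end{equation}
By construction, $G_i\in V_{i-1}^\perp$ and $\lan G_i,\varphi_i\ran=\lan F_i,\varphi_i\ran$. Apply Lemma \ref{volume} to the indices of the $j$ largest numbers among $|\lan F_i,\varphi_i\ran|$, $i\le k$. It shows that the $j$-th largest is at most $35\,\omega_j\beta_n\N(\G_k)$. By \eqref{greedy} and Young's inequality,
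\begin{equation}\label{gain}
\frac1n\sum_{i\le k}\lan F_i,\bar x\ran\le35A\beta_n\bar\omega_n\,\N(\G_k)\le(35A\beta_n\bar\omega_n)^q+\N(\G_k)^s.
\end{equation}
When we combine \eqref{below}--\eqref{gain}, the terms $\N(\G_k)^s$ cancel, and we are left with
\begin{equation}\label{regret}
\frac1n\sum_{i\le k}\lan g_i,y_i-\bar x\ran+\lambda\Sigma+c_0\dist(w_k,V_k)^q\le\theta\zeta_n-\lambda R^\kappa.
\end{equation}

We now pass to the values of $E$. We have $z_i\in\Omega$, and $u_i-z_i=(y_i-y_{i-1})/a_i$ has norm at most $M$. The {\bf US} condition, the identity $a_iu_i=a_{i-1}u_{i-1}+y_i$ and convexity give
\begin{align*}
a_ie(u_i)&\le a_{i-1}\big[e(z_i)+\lan g_i,u_{i-1}-z_i\ran\big]+\big[e(z_i)+\lan g_i,\bar x-z_i\ran\big]\\
&\qquad+\lan g_i,y_i-\bar x\ran+a_i^{1-q}\|y_i-y_{i-1}\|^q\\
&\le a_{i-1}e(u_{i-1})+\lan g_i,y_i-\bar x\ran+(\theta n)^{1-q}\|y_i-y_{i-1}\|^q.
\end{align*}
The inequality $t^q\le\tau^q+\tau^{q-\kappa}t^\kappa$, with $\tau=Rn^{-1/\kappa}$, bounds the last term by $\lambda R^\kappa+n\lambda\|y_i-y_{i-1}\|^\kappa$. Summing over $i\le k$ and dividing by $n$, we get
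$$
\frac{a_k}n\,e(u_k)\le\theta e(x)+\frac1n\sum_{i\le k}\lan g_i,y_i-\bar x\ran+\lambda\Sigma+\lambda R^\kappa.
$$
Together with \eqref{regret}, this proves \eqref{block}.

Let $\delta_0:=\min\{e(0)/4,M^q\}$, and suppose that
\begin{equation}\label{small}
e(x)+\zeta_n\le\delta_0,\qquad\big(2R/(\theta n)\big)^q\le\delta_0.
\end{equation}
Then the block does not quit. Indeed, after $k\ge0$ completed steps, \eqref{block} gives $e(u_k)\le\delta_0$, so $u_k\in\Omega$. If $k<n$, then $\|z_{k+1}-u_k\|\le2R/(\theta n)$, and \eqref{self} gives $e(z_{k+1})\le4\delta_0\le e(0)$. At the end of the block, $u_n=(\theta x+w_n)/(1+\theta)$. Hence $\|x^+-u_n\|\le\dist(w_n,V_n)$, which is at most $M$ by \eqref{block}. Since $c_0\le1\le a_n/n$, inequalities \eqref{self} and \eqref{block} yield
\begin{equation}\label{contract}
e(x^+)\le2e(u_n)+2\dist(w_n,V_n)^q\le\tfrac18\big(e(x)+\zeta_n\big).
\end{equation}

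It remains to link the stages. Write $e_j:=e(x^{(j)})$. If $x_m=x^{(j)}$, then $m/8<2^j\le m$. Theorem \ref{GPthm} therefore gives the rate ${\mathcal O}(m^{1-q})$, and in particular $e_j\to0$. Choose $j_0$ so that, for $j>j_0$, we have $e_{j-1}\le\delta_0/16$ and the second condition in \eqref{small} holds with $n=2^j$. Then
\begin{equation}\label{rec}
e_j\le\tfrac18(e_{j-1}+\zeta_{2^j}),\qquad j>j_0.
\end{equation}
This follows from \eqref{contract} if $\zeta_{2^j}\le\delta_0/2$, and from $e_j\le e_{j-1}\le\delta_0/16$ otherwise.

The sequence $n^2\zeta_n$ is nondecreasing, because $q\le2$, $q+q/\kappa\le3$, and both $\beta_n$ and $n\bar\omega_n$ are nondecreasing. Thus $\zeta_{2^{j-i}}\le4^i\zeta_{2^j}$, and iteration of \eqref{rec} gives
$$
e_j\le8^{j_0-j}e(0)+\tfrac14\zeta_{2^j}.
$$
Since $\zeta_{2^j}\ge4^{-j}R^q$, the first term is at most $\zeta_{2^j}$ for large $j$. Then $e(x_m)\le2\zeta_{2^j}\le128\,\zeta_m$, which is \eqref{mainbound}.

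If $E$ is globally smooth and the test is omitted, then \eqref{block} and \eqref{contract} need no smallness conditions. We may take $j_0=0$, and $e(0)\le R^q$ by smoothness at $\bar x$. So the last argument applies to every $m$.

Finally, in a UMD space the $\beta_m$ are bounded, and $\omega_n={\mathcal O}(n^{-r})$ with $r<1$ implies $\bar\omega_m={\mathcal O}(m^{-r})$.
\end{proof}

In a Hilbert space one can take $\psi(y)=2\|y\|^2$ and the following explicit potential.

\begin{lemma}
Let $X$ be a Hilbert space and $\sigma:=(\sum_i\|G_i\|^2)^{1/2}$. A potential of every order is given by $B(F;\G)=\|F\|^2-\sigma^2$ if $s=2$, and by
$$
B(F;\G)=2\max_{\tau\ge\sigma}\phi(\tau),\qquad\phi(\tau):=2s\tau^{s-2}\|F\|^2-\tau^s,\qquad\text{if }s>2.
$$
\end{lemma}

\begin{proof}
We have $\N(\G)\le\sigma$, so the case $s=2$ is immediate. Let $s>2$. Property (B2) is clear, and (B1) follows from $\phi(0)=0$ and $2\phi(\tau)\le(4s)^{s/2}\|F\|^s-\tau^s$. The function $\phi$ increases up to $\tau_*:=\sqrt{2(s-2)}\,\|F\|$ and is concave and decreasing afterwards. Hence $B$ is concave and nonincreasing in $\sigma$, which gives (B3).

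For (B4), let $\tau:=\max\{\sigma,\tau_*\}$ and $\tau_1:=(\tau^2+\|\xi\|^2)^{1/2}$. Then
$$
\tau_1^s-\tau^s\le\tfrac s2\tau_1^{s-2}\|\xi\|^2\le2s(\tau_1^{s-2}-\tau^{s-2})\|F+\xi\|^2+2s\tau^{s-2}\|\xi\|^2.
$$
If $\|\xi\|\ge2\|F\|$, the second inequality holds because $\|F+\xi\|\ge\|\xi\|/2$. Otherwise it holds because $\|\xi\|^2\le2\tau^2/(s-2)$, so that $\tau_1^{s-2}\le3\tau^{s-2}$. It follows that
\begin{align*}
\tfrac12B(F+\xi;\G,\xi)&\ge2s\tau_1^{s-2}\|F+\xi\|^2-\tau_1^s\\
&\ge2s\tau^{s-2}\big(\|F+\xi\|^2-\|\xi\|^2\big)-\tau^s.
\end{align*}
The last expression has mean $\phi(\tau)=\frac12B(F;\G)$.
\end{proof}

With this choice, $y_k$ is a multiple of $L_k$. The vectors $F_k$ and $G_k$ can be taken to be multiples of the components of $w_k$ and $\varphi_k$, respectively, orthogonal to $V_{k-1}$. Thus (b) and (d) reduce to orthogonalization and a problem in two scalar unknowns.

\section{The Weak Chebyshev Greedy Algorithm for Convex Optimization}\label{cheb}

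For $r\ge1$ we use the following algorithm from \cite{T}.

\medskip
\noindent{\bf WCGA(co)$(\ell,\D)$}:
\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$ and $V_0:=\{0\}$.
\item {\bf Step $k$}: Choose $\varphi_k$ greedy for $E'(x_{k-1})$, set $V_k:=V_{k-1}+\spn\{\varphi_k\}$, and let $x_k$ minimize $E$ on $V_k$.
\end{itemize}
The proof of the next theorem follows \cite{LS,L} and \cite[Theorem 3.6]{LZ}, with Lemma \ref{volume} as the volume estimate.

\begin{theorem}\label{chebthm}
Let $E$ be as in Theorem \ref{mainthm}, and let $X$ be $\kappa$-convex. There is a constant $C_X$ with the following property. Put $\rho_n:=C_X\ell^{-1}\|\bar x\|_1n^{1-1/\kappa}\omega_n$. If $\rho_n\le M$, or if $E$ is globally smooth, then the {\bf WCGA(co)} satisfies
$$
E(x_{2n})-E(\bar x)\le\alpha(2\rho_n)^qn^{1-q}.
$$
In particular, if $\omega_n={\mathcal O}(n^{-r})$ with $r\ge1$, its error is ${\mathcal O}(m^{-(qr-1+q/\kappa)})$.
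\end{theorem}

\begin{proof}
We may assume that $e(x_{2n})>0$. Since $E'(x_{k-1})\in V_{k-1}^\perp$, convexity and \eqref{greedy} give
\begin{equation}\label{score}
\alpha\,e(x_{k-1})\le\ell^{-1}\|\bar x\|_1|\lan E'(x_{k-1}),\varphi_k\ran|.
\end{equation}
Hence $d_k:=\dist(\varphi_k,V_{k-1})>0$ for $k\le2n$. Choose $H_k\in V_{k-1}^\perp$ of norm one with $\lan H_k,\varphi_k\ran=d_k$. As $X^*$ has type $\kappa/(\kappa-1)$, any $n$ of these functionals have $\Rad\le Cn^{1-1/\kappa}$. Let $C_X:=35C$, and call $k$ good if $d_k\le C_Xn^{1-1/\kappa}\omega_n$. By Lemma \ref{volume}, every set of $n$ indices contains a good one. So at least $n$ of the indices $k\le2n$ are good.

Let $k$ be the $i$-th good index. Subtract from $\varphi_k$ its best approximation from $V_{k-1}$, normalize, and choose the sign. By \eqref{score}, this gives a unit vector $h\in V_k$ with $\lan E'(x_{k-1}),h\ran\le-\alpha e(x_{k-1})/\rho_n$. The {\bf US} condition for the increment $2\rho_nh/(i+1)$ yields
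$$
i(i+1)\,e(x_k)\le(i-1)i\,e(x_{k-1})+(2\rho_n)^q(i+1)^{2-q}.
$$
The errors are nonincreasing, so summation over $i\le n$ gives $n(n+1)e(x_{2n})\le(2\rho_n)^qn(n+1)^{2-q}$, as required.
\end{proof}

\section{Optimality of the Rates}\label{lower}

An {\it $m$-step greedy method} is a deterministic procedure that learns about $E$ and $\D$ only in the following way.
\begin{itemize}
\item {\bf Step $k$}: The method chooses a subspace $W_k\subset X$ of dimension at most $D$, and is told $E(x)$ and $E'(x)$ for all $x\in W_k$. It then chooses $F_k\in X^*$, and is given some $\varphi_k\in\D$ that maximizes $|\lan F_k,\varphi\ran|$ over $\D$.
\end{itemize}
Here $D$ is any number fixed in advance, and it may depend on $m$. The output is a point of $V_m:=\spn\{\varphi_1,\dots,\varphi_m\}$. This class includes the {\bf RPGA(co)}, the {\bf WCGA(co)} and the {\bf PDGA(co)}. We may assume that $F_k\ne0$, since any answer is admissible for the zero functional.

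We consider spaces whose modulus of smoothness has power type $q$, that is, for some $\alpha$,
\begin{equation}\label{qsmooth}
\|u+h\|^q+\|u-h\|^q\le2\|u\|^q+\alpha\|h\|^q,\qquad u,h\in X.
\end{equation}

\begin{theorem}\label{lowerthm}
Let $X$ be separable and satisfy \eqref{qsmooth}. Suppose that $X$ contains $2$-isomorphic copies of $\ell_t^N$ and $\ell_\kappa^N$ for all $N$, where $1<t\le2\le\kappa<\infty$. Let $r>1-1/t$, and let $\gamma$ be given by \eqref{gamma}. There are $c,C>0$, depending only on $q,r,t,\kappa$, such that for every $m$-step greedy method one can find
\begin{itemize}
\item a dictionary with $\varepsilon_n(A_1(\D))\le Cn^{-r}$ for all $n\ge1$,
\item a globally smooth convex function $E$, with constants $\alpha$, $q$ and $R=M_0=2$, which has a minimizer with $\|\bar x\|_1\le1$,
\end{itemize}
and a run of the method for which $\min_{V_m}E-E(\bar x)\ge c\,m^{-\gamma}$.
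\end{theorem}

\begin{proof}
We have $\gamma=\min\{qr,\ q\max\{r,1\}-1+q/\kappa\}$, and we give one example for each of the two exponents.

In both examples $\D=\D_1\cup\{\chi_j\}_{j\ge1}$, where $\D_1$ has $N<\infty$ elements and the $\chi_j$ have dense span and satisfy $\|\chi_j\|\le2^{-j}$. It suffices to check the entropy bound for $A_1(\D_1)$ and $n\le N$. Indeed, a bounded set $S$ in an $N$-dimensional subspace has $\varepsilon_n(S)\le16\cdot2^{-n/N}\varepsilon_N(S)$ for $n\ge N$. For each $J$, the set $A_1(\{\chi_j\})$ lies within $2^{-J}$ of a unit ball of dimension at most $J$, so its entropy numbers are at most $C2^{-c\sqrt n}$. Finally, $\varepsilon_{2n}(S+S')\le\varepsilon_n(S)+\varepsilon_n(S')$.

We also note that a continuous convex function is globally smooth if
\begin{equation}\label{second}
E(x+h)+E(x-h)-2E(x)\le\alpha\|h\|^q,\qquad x,h\in X.
\end{equation}
To see this, bound $E(x-h)$ from below by means of a subgradient at $x$.

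\smallskip
{\it First example.} We use a smoothed maximum of affine functions, as in \cite{GN}, and hide its minimizer in a dictionary of partial sums. Let $N:=m+1$ and
$$
\rho:=\min\{1,N^{1-r}\},\quad\delta:=\tfrac12\rho N^{-1/\kappa},\quad\tau:=\frac\delta{2N},\quad a:=\tfrac12(\tau/8)^{q-1}.
$$
Fix the $\chi_j$. By splitting a large copy of a finite-dimensional $\ell_\kappa$ into blocks, choose subspaces $Z_1,\dots,Z_N$ of finite dimension greater than $N(D+2)$ such that
\begin{equation}\label{blocks}
\frac12\Big(\sum\|z_k\|^\kappa\Big)^{1/\kappa}\le\Big\|\sum z_k\Big\|\le2\Big(\sum\|z_k\|^\kappa\Big)^{1/\kappa},\qquad z_k\in Z_k.
\end{equation}

Suppose that the method has just chosen $W_k$. Let $U_k$ be the span of $W_1,\dots,W_k$ and $\varphi_1,\dots,\varphi_{k-1}$, and let $Z_k':=\sum_{j\ne k}Z_j$. The subspace of $Z_k$ annihilated by $F_1,\dots,F_{k-1}$ has larger dimension than $U_k$. By \eqref{blocks}, the quotient map $X\to X/Z_k'$ decreases norms on $Z_k$ by a factor of at most $2$. The Krein--Krasnosel'skii--Milman lemma \cite[Lemma IV.2.3]{K} states that if $\dim Y_2<\dim Y_1<\infty$, then some nonzero $y\in Y_1$ has $\dist(y,Y_2)=\|y\|$. Applying it in the quotient, we find a unit vector $v_k\in Z_k$ with
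$$
\lan F_j,v_k\ran=0\quad(j<k),\qquad\dist(v_k,U_k+Z_k')\ge\tfrac12.
$$
Choose $f_k\in(U_k+Z_k')^\perp$ with $\lan f_k,v_k\ran=1$ and $\|f_k\|\le2$. Define $S_k:=\delta(v_1+\dots+v_k)$ and
\begin{align*}
h_k(x)&:=\max\Big\{0,\ \|x\|-1,\ \max_{j\le k}\big(\delta-j\tau-\lan f_j,x\ran\big)\Big\},\\
E_k(x)&:=\inf_{u\in X}\{a\,h_k(x-u)+\|u\|^q\}.
\end{align*}
The function $E_k$ is convex and $2a$-Lipschitz. It satisfies \eqref{second}, as one sees by testing $E_k(x\pm h)$ with $u\pm h$ and using \eqref{qsmooth}. Since $h_k$ is $2$-Lipschitz, the infimum may be restricted to $\|u\|\le\tau/8$.

We answer the query $W_k$ with $E_k$, and the query $F_k$ with a maximizer over $\{S_1,\dots,S_k\}\cup\{\chi_j\}$. After Step $m$ we carry out the construction once more with $W_N:=\{0\}$, and set
$$
E:=E_N,\qquad\D_1:=\{S_1,\dots,S_N\},\qquad\bar x:=S_N.
$$

All answers are correct for this pair $E,\D$. For the selections, this is because $\lan F_k,S_j\ran=\lan F_k,S_k\ran$ for $j>k$. For the function, let $\dist(x,W_k)\le\tau/4$. Then $|\lan f_j,x\ran|\le\tau/2$ for $j\ge k$, so the affine terms with $j>k$ do not exceed the $k$-th one, and $h_N(x)=h_k(x)$. Therefore $E=E_k$ on a neighborhood of $W_k$.

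By \eqref{blocks}, $\|S_k\|\le\rho\le1$. Also $\lan f_j,\bar x\ran=\delta$ for all $j$, so $E(\bar x)=0=\min E$. The bounds $E(0)\le a\delta$ and $E(x)\ge a(\|x\|-1-\tau/8)$ show that {\bf Condition 0} holds with $R=M_0=2$.

An element of $A_1(\D_1)$ has the form $\delta\sum c_jv_j$ with $|c_N|+\sum_{j<N}|c_j-c_{j+1}|\le1$. For arbitrary $c_j$, the norm of such a sum is at most $\rho$ times the $L_\kappa[0,1]$ norm of the step function with values $c_j$ on $N$ equal intervals. The functions with supremum and variation at most $1$ have entropy numbers ${\mathcal O}(1/n)$ in $L_\kappa[0,1]$. This is a theorem of Birman and Solomjak, and it follows from \cite[Theorem 2.7.5]{VW}. Hence $\varepsilon_n(A_1(\D_1))\le C\rho/n\le Cn^{-r}$ for $n\le N$.

Finally, $f_N$ vanishes on $V_m$. So for $x\in V_m$,
$$
E(x)\ge a(\delta-N\tau-\tau/4)\ge\frac{a\delta}4\ge c\,m^{-(q\max\{r,1\}-1+q/\kappa)}.
$$

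\smallskip
{\it Second example.} This is the classical obstruction to sparsity, adjusted so that $\D$ has dense span. Choose $v_1,\dots,v_{3m}$ with $\|(c_j)\|_{\ell_t}\le\|\sum c_jv_j\|\le2\|(c_j)\|_{\ell_t}$. With $\delta:=\frac12m^{1-1/t-r}$, put
$$
\D_1:=\{\delta v_j\}_{j\le2m},\qquad\bar x:=\frac\delta{2m}\sum_{j\le2m}v_j,\qquad E(x):=\|x-\bar x\|^q.
$$
The function $E$ has the required properties by \eqref{qsmooth}. Since $r>1-1/t$, inequality \eqref{carl} in $\ell_t$ gives $\varepsilon_n(A_1(\D_1))\le Cn^{-r}$ for $n\le2m$.

When the method presents $F_k$, choose $v_k'$ with $\|v_k'-v_{2m+k}\|\le1/(2m)$ and $\lan F_k,v_k'\ran\ne0$. Let $\chi_k$ be a nonzero multiple of $v_k'$, so small that $\|\chi_k\|\le2^{-k}$ and $|\lan F_i,\chi_k\ran|\le|\lan F_i,\varphi_i\ran|$ for $i<k$. Answer with a maximizer $\varphi_k$ over $\D_1\cup\{\chi_1,\dots,\chi_k\}$. Then $\lan F_k,\varphi_k\ran\ne0$, so the construction can continue. After Step $m$, add further $\chi_j$ with dense span, again so small that all answers remain correct.

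Let $x\in V_m$, and expand $\bar x-x$ in $v_1,\dots,v_{2m},v_1',\dots,v_m'$ with coefficients $c_j$. At least $m$ of them equal $\delta/(2m)$. Therefore
$$
\|\bar x-x\|\ge\|(c_j)\|_{\ell_t}-\tfrac12\|(c_j)\|_{\ell_\infty}\ge\frac\delta{4m}m^{1/t}=\frac{m^{-r}}8,
$$
and $E(x)\ge8^{-q}m^{-qr}$.
\end{proof}

The space $L_p[0,1]$, $1<p<\infty$, satisfies the hypotheses with $t=\min\{p,2\}$, $\kappa=\max\{p,2\}$ and any $q\in(1,t]$. For globally smooth functions the upper bounds in Theorems \ref{mainthm} and \ref{chebthm} are uniform. Hence in $L_p$ the best worst-case error of an $m$-step greedy method, over the class in Theorem \ref{lowerthm}, has the exact order $m^{-\gamma}$. The restriction on $r$ is natural, because every dictionary in $L_p$ has $\omega_n\le Cn^{1/t-1}$.

Now let $X$ be any separable infinite-dimensional UMD space satisfying \eqref{qsmooth}. By the Maurey--Pisier theorem \cite{MP}, the hypotheses hold with $t$ the supremum of the types of $X$ and $\kappa$ the infimum of its cotypes. The upper bounds hold with every larger $\kappa$, so $\gamma$ is the supremum of the attainable exponents. Outside the UMD class the factor $\beta_m$ in \eqref{mainbound} may grow, and we do not claim that the bound is sharp there.

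The loss in the last two lines of \eqref{gamma}, compared with $qr$, is caused by the lack of information about $E$. Our last result shows that it disappears in UMD spaces when the target is known.

\begin{theorem}
Let $X$ be reflexive, $0<\|f\|_1<\infty$ and $m\ge1$. There is a rule that chooses $F_k$ from $f,\varphi_1,\dots,\varphi_{k-1}$ so that, whenever each $\varphi_k$ is greedy for $F_k$,
$$
\dist(f,V_m)\le140\,s\,\beta_m\,\ell^{-1}\|f\|_1\,\omega_m.
$$
\end{theorem}

\begin{proof}
Let $B$ be a potential of order $m$, and let $\K_k:=\{F\in V_k^\perp:\lan F,f\ran=1\}$ and $\G_0:=\emptyset$. Let $F_k$ minimize $B(\cdot\,;\G_{k-1})$ on $\K_{k-1}$. If $f\in V_k$, we are done. Otherwise $\K_k\ne\emptyset$, and we append to $\G_{k-1}$ the functional $G_k$ given by Lemma \ref{update} with $w=0$. The minima of $B(\cdot\,;\G_k)$ on $\K_k$ are then nondecreasing in $k$, and so nonnegative. The least norm in $\K_m$ is $1/\dist(f,V_m)$. Hence (B1) gives $\Rad(\G_m)\le4s\beta_m/\dist(f,V_m)$. By \eqref{greedy}, $|\lan G_k,\varphi_k\ran|\ge\ell/\|f\|_1$ for all $k$, and Lemma \ref{volume} gives the result.
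\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} K. Asgari, M. Neely, {\it Projection-free non-smooth convex programming}, arXiv preprint, 2022.
\bibitem{B} D. Burkholder, {\it A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional}, Ann. Probab. 9 (1981).
\bibitem{C} B. Carl, {\it Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces}, Ann. Inst. Fourier 35 (1985).
\bibitem{DT} A. Dereventsov, V. Temlyakov, {\it Biorthogonal greedy algorithms in convex optimization}, arXiv:2001.05530.
\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, {\it Smoothness and Renormings in Banach Spaces}, Longman, 1993.
\bibitem{ET} I. Ekeland, R. Temam, {\it Convex Analysis and Variational Problems}, North-Holland, 1976.
\bibitem{FRS} D. Foster, A. Rakhlin, K. Sridharan, {\it ZigZag: A new approach to adaptive online learning}, arXiv:1704.04010.
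\bibitem{GP} Z. Gao, G. Petrova, {\it Rescaled Pure Greedy Algorithm for convex optimization}, arXiv preprint, May 2015.
\bibitem{GN} C. Guzm\'an, A. Nemirovski, {\it On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015).
\bibitem{K} T. Kato, {\it Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{L} Y. Li, {\it A new analysis of empirical interpolation methods and Chebyshev greedy algorithms}, arXiv:2401.13985.
\bibitem{LS} Y. Li, J. Siegel, {\it Entropy-based convergence rates of greedy algorithms}, arXiv:2304.13332.
\bibitem{LZ} Y. Li, G. Zhang, {\it Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces}, arXiv:2612.28766.
\bibitem{MP} B. Maurey, G. Pisier, {\it S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. 58 (1976).
\bibitem{NN} A. Nemirovskii, Yu. Nesterov, {\it Optimal methods of smooth convex minimization}, USSR Comput. Math. Math. Phys. 25 (1985).
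\bibitem{P} G. Pisier, {\it Martingales in Banach Spaces}, Cambridge University Press, 2016.
\bibitem{SX} J. Siegel, J. Xu, {\it Optimal convergence rates for the orthogonal greedy algorithm}, arXiv:2106.15000.
\bibitem{T} V. Temlyakov, {\it Greedy approximation in convex optimization}, arXiv:1206.0392.
\bibitem{VW} A. van der Vaart, J. Wellner, {\it Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{XX} J. Xu, X. Xu, {\it Randomized greedy algorithms for neural network optimization}, arXiv:2407.17763.
\bibitem{Z1} R. Zhao, {\it On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions}, arXiv:2609.34101.
\bibitem{Z2} R. Zhao, {\it An optimal first-order active-hull method for convex composite H\"older smooth optimization}, arXiv:2611.10916.
\end{thebibliography}
\end{document}
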